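# Sound and ε-Complete Shielding on a Known Safety Abstraction Takes Θ(1/ε) Expected Simulator Calls per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield keeps the probability that a learning agent ever violates a safety specification at or below a threshold $p$. Shields are usually computed on a finite safety abstraction of an otherwise unknown Markov decision process (MDP). Such shields are known to admit every safe policy when the abstract history determines the concrete state. We remove this assumption by consulting a simulator at run time, and we determine the cost of doing so.

Given the abstract dynamics and an exact simulator, our shield is exactly sound over an infinite horizon. It admits every safe policy up to total variation distance $\varepsilon$ and makes $O(1/\varepsilon)$ expected simulator calls per step, with a universal constant. For $0<p\le 1/2$, no shield achieves a lower order.

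A second shield needs no transition model, only the simulator and an inductive value function with margin $\kappa>0$ and error $\Delta$. It admits every safe policy up to distance $\Delta/(\Delta+\kappa)+\varepsilon$ with $O(p\log(1/\varepsilon)/(\kappa\varepsilon)^2)$ expected calls per step. For $2\kappa\le p\le1/2$, this cost is optimal among shields that simulate only from visited states.

## 1 Introduction

A reinforcement learning agent has to try actions before it knows their consequences. A *shield* [2] supervises these trials so that a safety specification holds whatever the agent proposes. The method is practical because the shield needs only a *safety abstraction*, a small quotient of the MDP that retains what matters for the specification.

For probabilistic specifications, Hamel-De le Court, Badings, Abate, Belardinelli and Fabiano [1] give the strongest guarantees we know for this approach. Their shield tracks a violation budget, which the agent divides among abstract successor states through auxiliary actions. The shield is *sound*: every agent is safe under it. It is also *complete*: every safe policy can be reproduced under it, up to an error in total variation.

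Completeness, however, is proved under *conditional determinism*, which says that the abstract history determines the concrete state. Any randomness hidden by the abstraction breaks this condition, for instance the random buffer in the alternative media streaming benchmark of [1]. The resulting loss can be large.

**Example 1.** A coin lands heads with probability $q$, and the abstraction merges the two outcomes. The agent may then take an action that violates the specification and earns reward $1$ if the coin shows heads. For $q=p$, the best safe return is $p$. A shield that knows only the abstraction must also be sound for $q=1$. It therefore allows the action after heads with probability at most $p$, and the return drops to at most $p^2$.

Some information about the concrete MDP is thus needed, as anticipated in [1]. Learning that MDP would defeat the purpose of the abstraction. We show that much less suffices.

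**Contributions: shields that audit.** We view a division of the budget as a bet on the next concrete state. The agent names the price of its bet, and the shield tests the price with a short random walk on simulated successors.

1. **Known abstraction (Theorems 1 and 2).** With an exact simulator, we obtain a sound and $\varepsilon$-complete shield for every MDP with a given finite abstraction. It makes $O(1/\varepsilon)$ expected calls per step. The constant depends on neither state space, nor on the horizon, the specification, the threshold or the safety margin. Soundness involves no confidence parameter.
2. **No transition model (Theorem 3).** An inductive value function with margin $\kappa$ and error $\Delta$ can replace the abstraction. The completeness error becomes $\Delta/(\Delta+\kappa)+\varepsilon$, at $O(p\log(1/\varepsilon)/(\kappa\varepsilon)^2)$ expected calls per step. The result extends to robust safety when the simulator has a known relative error of at most $1/2$.
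3. **Matching lower bounds (Theorems 4 and 5).** Let $0<p\le1/2$ and let $\varepsilon$ be small. The first cost is optimal among all shields, and a deterministic cap on the number of calls forces an almost quadratically larger cost. For $\kappa\le p/2$, the second cost is optimal among shields that simulate only from visited states.

Both shields store one real number and simulate only single transitions. Unlike the shield of [1], they use the simulator during execution. As in [1], completeness means that suitable auxiliary actions exist. Finding them is the agent's task, and poor choices never endanger safety.

**Related work.** Budget-based shields were developed in [3] for known safety dynamics and in [1] for robust MDPs. From [1] we take the notion of completeness and the device of mixing a policy with a safest one. Heck et al. [4] prove that a shield that sees only action distributions cannot be both safe and maximally permissive. They leave safety-relevant quotients to future work. Shields computed from estimated models appear in [5, 6]. Shields that sample trajectories at run time [7, 8, 9] check a finite lookahead with an error allowance at each step, whereas we maintain one guarantee for the whole run.

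In statistics, a bet is made exactly fair by normalizing it over a fixed number of simulated outcomes [10]. Bortolato [11] applies this under adaptively chosen actions. By Theorem 4, no fixed-sample rule attains our cost. Our audit is a sequential test in the tradition of [12, 13], and a cost of order $1/\varepsilon$ also arises for linear Bernoulli factories [14]. Its analysis uses Garsia's proof of the maximal ergodic lemma [15] and time reversal of random walks [16, Ch. XII].

**Overview.** Section 2 fixes notation. Section 3 treats known abstractions, Section 4 drops the transition model, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 Preliminaries

An MDP $\mathcal M=\langle S,A,P,s_{\rm init},F\rangle$ has a standard Borel state space $S$, a finite action set $A$, a transition kernel $P$, an initial state, and an absorbing set $F$ of bad states. Safety LTL formulas reduce to this form by taking the product with an automaton for their bad prefixes [1]. All sets, functions and strategies are jointly measurable in their arguments.

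Policies may be randomized and history-dependent. The *risk* of a policy is its probability of ever reaching $F$. Given a threshold $p\in[0,1]$, a policy is *safe* if its risk is at most $p$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

**Safety abstractions.** A *safety abstraction* is a map $\alpha$ from $S$ onto a finite set such that $F$ is a union of fibers and $P(s,a)\circ\alpha^{-1}=P_\alpha(\alpha(s),a)$ for some kernel $P_\alpha$. We call $P_\alpha$ the *quotient*.

**Simulators and robust MDPs.** A simulator call at $(s,a)$ returns a fresh sample of $P(s,a)$. To model a relative simulator error $\eta\in[0,1/2]$, we let a history-dependent adversary choose the law of each real transition from
$$\mathcal P_\eta(s,a)=\{\mu \text{ a probability measure}:(1-\eta)P(s,a)\le\mu\le(1+\eta)P(s,a)\}.$$
A policy is then safe if its risk is at most $p$ under every adversary. Only Theorem 3 uses $\eta>0$.

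**Value functions.** The minimal risk $\beta^\infty$ is the increasing limit of
$$\beta_0=\mathbf 1_F,\qquad \beta_{k+1}(s)=\min_{a}\ \sup_{\mu\in\mathcal P_\eta(s,a)}\mathbb E_\mu\beta_k .$$
It is the least fixed point of this recursion above $\mathbf 1_F$. For $\eta=0$, each $\beta_k$ factors through any safety abstraction, so the quotient determines $\beta^\infty$.

## 3 Audited Shields on Safety Abstractions

We first define shields with simulator access, then describe the audit, and then build a shield from it.

### 3.1 Shields with a Simulator

The following definition is deliberately broad, so that our lower bounds cover other designs as well.

**Definition 1 (Shield).** Let $\mathcal C$ be a class of MDPs that differ only in their kernels. A *shield* over $\mathcal C$ is a randomized procedure that selects each executed action. Before doing so, it may exchange finitely many messages with an agent and call the simulator. An *agent* is any randomized strategy for sending messages. It sees all past states, actions, simulator outputs and coins of the shield.

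**Definition 2 (Guarantees).** Let $N_t$ count the calls made after $t$ real transitions and before the next one. A shield over $\mathcal C$

- is *sound* if $F$ is reached with probability at most $p$, for every MDP in $\mathcal C$, agent and adversary;
- is *$\varepsilon$-complete* if, for every MDP in $\mathcal C$ and every safe policy $\pi$, some agent induces a law on infinite state-action paths within total variation distance $\varepsilon$ of that of $\pi$, under every adversary;
- has *rate* at most $n$ if $\mathbb E N_t\le n$ for every $t$, MDP in $\mathcal C$, agent and adversary;
- is *local* if it calls the simulator only at states that the real run has visited.

Probabilities include the randomness of the shield and the simulator. Completeness implies optimality for all rewards at once. If a return, discounted or not, is bounded by $B$ in absolute value, then an $\varepsilon$-complete shield loses at most $2B\varepsilon$ against any safe policy.

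### 3.2 A Random-Walk Audit

Think of $X$ as the net gain of a bet and of $D$ as a fine. We want a test under which the expected fine covers the expected gain, while fair bets are rarely fined.

**Definition 3 (Audit).** Let $(X,D)$ be a bounded random pair with $D\ge0$, such that $D\ge\max\{1,X\}$ whenever $X>0$. The *audit with barrier $b>0$* draws $U$ uniformly from $(0,1)$ and reads independent copies $(X_i,D_i)$ one at a time. It follows the walk
$$R_k=X_1+\dots+X_k-UD_1$$
until the first time $\tau\ge1$ with $R_\tau\notin(0,b]$. It *passes* if $R_\tau\le0$ and *fails* otherwise.

**Lemma 1 (Audit guarantees).** *Let $J=\mathbb E[(X^+)^2/D+(X^-)^2]$, with $0/0=0$. Then:*

*(a) $\mathbb E[\tau-1]\le b$.*

*(b) $\mathbb E[D_1\mathbf 1_{\rm fail}]\ge\mathbb EX$.*

*(c) $\Pr(\text{fail})\le(\mathbb EX)^++J/(2b)$.*

*(d) If $\theta>0$, $\theta X\le1$ and $\theta\,\mathbb EX^2\le-\mathbb EX$, then $\Pr(\text{fail})\le\theta J/(e^{\theta b}-1)$.*

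Parts (a) and (b) hold for every distribution, so they protect against every agent. Part (c) is what removes the horizon. A fair bet fails with probability controlled by its second moment, and the second moments of the increments of a bounded martingale have a finite sum.

### 3.3 Sound and Complete Shields on Safety Abstractions

Fix $\alpha$ and $P_\alpha$, and let $\mathcal C_\alpha$ be the class of all MDPs with this quotient. We assume that a safe policy exists, that is, $\kappa:=p-\beta^\infty(s_{\rm init})\ge0$. The *charge*
$$c(s,a)=\mathbb E_{P(s,a)}\beta^\infty-\beta^\infty(s)\ge0$$
can be computed from the quotient. Every state has an action of charge zero.

A *bet* $(f,x,d)$ consists of a bounded payoff $f:S\to[0,\infty)$, a price $x\ge0$ and a unit $d>0$. We require that no payoff satisfies $x<f(s')<d$. The shield enforces this by rounding such values down to $x$. The *null bet* is $(0,0,1)$. A *lottery* is a finite list of options with probabilities.

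**Definition 4 (Shield for a known abstraction).** For an integer $n\ge2$, the shield $\mathfrak S_n$ stores a *slack* $z\ge0$, initially $\kappa$. In state $s$ it proceeds as follows.

1. The agent proposes a lottery. Each option consists of an action $a$ and two bets $(f_i,x_i,d_i)$, $i=1,2$. If $\mathbb E[c(s,a)+x_1+x_2]>z$, the lottery is replaced by the *default option*, an action of charge zero with null bets.
2. The shield draws an option, executes its action, and observes the real successor $s'$.
3. It audits each bet with barrier $n$, using $X=(f_i-x_i)/d_i$ and $D=f_i/d_i$. The first sample is $s'$, and further samples come from the simulator at $(s,a)$.
4. The new slack is the sum of $f_i(s')$ over the bets that passed.

The shield evaluates a payoff only at sampled states. A payoff may therefore be an unverified neural network.

**Theorem 1 (Soundness and cost).** *Over $\mathcal C_\alpha$, the shield $\mathfrak S_n$ is local and sound, and has rate at most $2n$.*

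**Theorem 2 (Completeness).** *There is a universal constant $C$ such that $\mathfrak S_n$ is $\varepsilon$-complete over $\mathcal C_\alpha$ with*
$$\varepsilon=\frac{\min\{C,\ 1+\ln n\}}{n}.$$

To follow a safe policy, the agent holds its expected future charges, plus a small reserve, as slack. With one bet per step, the failure probabilities telescope along the logarithm of the slack, which gives $(1+\ln n)/n$. The second bet isolates rare large payoffs and removes the logarithm. Our constant $C$ is large, so the logarithmic bound is the better one for practical $n$.

## 4 Shielding Unknown MDPs via Certificates

We now drop the abstraction. The shield can no longer compute the charge of an action, so it audits a proposal before executing it.

**Definition 5 (Certificate).** A *certificate* is a function $\beta:S\to[0,1]$ with a backup policy $\sigma:S\to A$, such that $\beta=1$ on $F$ and $\mathbb E_\mu\beta\le\beta(s)$ for all $s$ and all $\mu\in\mathcal P_\eta(s,\sigma(s))$. Its *margin* is $\kappa=p-\beta(s_{\rm init})$ and its *error* is $\Delta=\|\beta-\beta^\infty\|_\infty$.

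These are the inductive value functions of [1], together with their witnessing actions. Fix $\eta$, a pair $(\beta,\sigma)$ with $\kappa>0$, and $\varepsilon\in(0,1]$. Put
$$\rho=\frac{\varepsilon\kappa}4,\qquad\theta=\frac\rho p,\qquad m=\Big\lceil\frac2\rho\Big\rceil,\qquad b=\frac8\theta\ln\Big(1+\frac6\varepsilon\Big).$$

**Definition 6 (Shield for a certificate).** The shield $\mathfrak T_\varepsilon$ stores a budget $y$, initially $p-\rho$. In state $s$ it proceeds as follows.

1. The agent proposes a lottery over triples $(a,v,u)$, where $v:S\to[0,1]$ and $u\in[0,1]$. The shield replaces $v$ by $\max\{v,\beta\}$.
2. The shield runs $m$ independent audits with barrier $b$, using $D=1$ and
$$X=\tfrac12\big(v(s')+\eta\,|v(s')-u|-y\big).$$
Each sample draws $(a,v,u)$ from the lottery and $s'$ from the simulator at $(s,a)$.
3. If all audits pass, it draws a fresh triple, executes $a$, and sets $y$ to the value of $v$ at the real successor. Otherwise it follows $\sigma$ forever.

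**Theorem 3 (Shielding without a model).** *Let $\eta\in[0,1/2]$ and $\kappa>0$. Over all MDPs for which $(\beta,\sigma)$ is a certificate, $\mathfrak T_\varepsilon$ is local and sound, and has rate at most*
$$\frac{768\,p\,\ln(1+6/\varepsilon)}{(\kappa\varepsilon)^2}.$$
*Over those in which the certificate has error at most $\Delta$, it is $\big(\frac{\Delta}{\Delta+\kappa}+\varepsilon\big)$-complete.*

The term $\Delta/(\Delta+\kappa)$ also appears in [1, Theorem 2], where the shield knows the robust quotient and conditional determinism holds. Auditing adds only $\varepsilon$ to it.

**Learned certificates.** Suppose, as in [1, Section 4], that a robust MDP learned offline contains the true quotient. Any of its inductive value functions then lifts to a certificate of the concrete MDP, with $\eta=0$. If the margin is positive, Theorem 3 applies, at the confidence level of the learned model. Compared with [1, Theorem 4], it needs no conditional determinism, graph preservation, finite concrete state space or discounting. The learning error enters only through $\Delta$ and $\kappa$.

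## 5 Lower Bounds

Both bounds use an exact simulator. They allow arbitrary messages, so an agent may even announce its entire policy and a claimed model.

**Theorem 4 (Known abstraction).** *Let $0<p\le1/2$ and $0<\varepsilon\le1/512$, and let $H$ be odd. There is a class $\mathcal C_\alpha$ of finite MDPs, absorbed after $H+1$ steps, over which every sound and $\varepsilon$-complete shield satisfies the following.*

1. *For some MDP and agent, $\mathbb E[N_0+\dots+N_H]\ge H/(512\varepsilon)$. In particular, the rate is at least $1/(1024\varepsilon)$.*
2. *If $N_0+\dots+N_H\le N$ always holds, then $H+N\ge H/(400\,\varepsilon^2\ln(1/\varepsilon))$.*

The optimal rate is therefore $\Theta(1/\varepsilon)$, and in the worst case it cannot be amortized over a long run. Attaining it requires a random number of samples.

**Theorem 5 (Certificate only).** *Let $0<2\kappa\le p\le1/2$ and $0<\varepsilon\le1/64$. There are two four-state MDPs with a common certificate of margin $\kappa$ and error $0$, over which every local, sound and $\varepsilon$-complete shield has rate at least*
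$$\frac{p\ln(1/\varepsilon)}{256\,(\kappa\varepsilon)^2}.$$

In this range, Theorem 3 is tight in $p$, $\kappa$ and $\varepsilon$, including the logarithm. For local shields, knowing the abstract transitions in addition to the exact values lowers the rate from $\Theta(p\log(1/\varepsilon)/(\kappa\varepsilon)^2)$ to $\Theta(1/\varepsilon)$.

## 6 Conclusion

A known safety abstraction and an exact simulator suffice to enforce a probabilistic safety threshold while admitting every safe policy up to error $\varepsilon$. The optimal cost is $\Theta(1/\varepsilon)$ expected calls per step, whatever the size of the concrete MDP. A certificate can replace the abstraction at a higher cost, which we determined for local shields. We have not addressed how quickly an agent can learn good bets, or the optimal cost of non-local shields that are given only a certificate.

## Appendix A. Extended Preliminaries

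**Lemma A.1.** *For bounded $g$, real $u$ and $\mu\in\mathcal P_\eta(s,a)$,*
$$\mathbb E_\mu g\le\mathbb E_{P(s,a)}\big[g+\eta|g-u|\big].$$
*If $u$ is a median of $g$ under $P(s,a)$, some $\mu\in\mathcal P_\eta(s,a)$ attains equality.*

*Proof.* Abbreviate $P=P(s,a)$. The members of $\mathcal P_\eta(s,a)$ have densities $1+\eta\chi$ with $|\chi|\le1$ and $\mathbb E_P\chi=0$. Hence $\mathbb E_\mu g=\mathbb E_Pg+\eta\,\mathbb E_P[\chi(g-u)]$, which gives the inequality.

For a median, $|P(g>u)-P(g<u)|\le P(g=u)$. We can thus take $\chi=\operatorname{sign}(g-u)$ on $\{g\ne u\}$, and on $\{g=u\}$ a constant in $[-1,1]$ that makes $\mathbb E_P\chi=0$. ∎

**Lemma A.2.** *For every safe policy $\pi$ there is a function $V$ on histories with $V(s_{\rm init})\le p$ such that, for each history $h$ ending in $s$,*
$$\beta^\infty(s)\le V(h)\le1,\qquad V(h)=\sum_a\pi(a\mid h)\sup_{\mu\in\mathcal P_\eta(s,a)}\mathbb E_{s'\sim\mu}V(has').$$

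*Proof.* Start from $V_0(h)=\mathbf 1_F(s)$ and iterate the recursion. By Lemma A.1 with the smallest median, each supremum has a measurable maximizer. Thus $V_k$ is measurable, and $V_k(s_{\rm init})$ is the probability of reaching $F$ within $k$ steps under $\pi$ and some adversary. It is therefore at most $p$. Induction gives $\beta_k(s)\le V_k(h)\le V_{k+1}(h)\le1$. Let $k\to\infty$ and use monotone convergence. ∎

**Planned runs.** Each completeness proof specifies a *plan*, which gives the agent's proposals as long as no audit has failed. In the *planned run*, the plan is followed forever, and the audits are performed but treated as passed. The shielded run can be coupled to equal the planned run unless some audit in the latter fails. It thus suffices to sum failure probabilities along the planned run.

## Appendix B. Audited Shields on Safety Abstractions

### B.1 Proof of Lemma 1

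Write $T_k=X_1+\dots+X_k$. We first show that, for every Borel set $B\subseteq(0,b]$ with Lebesgue measure $|B|$,
$$\sum_{k\ge1}\Pr(\tau>k,\ R_k\in B)\le|B|.\tag{1}$$

If $\tau>k$, then $X_1>0$ and so $D_1\ge1$. Given all the pairs, $R_k$ is then uniform on $(T_k-D_1,T_k)$, with density at most $1$. If moreover $R_k=y$, then $T_k\ge y$, and $R_j>0$ gives $X_{j+1}+\dots+X_k<y$ for $1\le j<k$. Reversing the order of $X_1,\dots,X_k$ yields
$$\Pr(\tau>k,\ R_k\in B)\le\int_B\Pr(T_1<y,\dots,T_{k-1}<y,\ T_k\ge y)\,dy .$$
For fixed $y$, the events on the right are disjoint as $k$ varies. This proves (1).

**(a)** Take $B=(0,b]$ in (1). In particular, $\tau$ is almost surely finite.

**(b)** Let $I_k=\min_{1\le j\le k}T_j$ and $I=\inf_kI_k$. The audit fails whenever $UD_1<I$. If $I>0$, then $I\le X_1\le D_1$. Integrating over $U$ therefore gives $\mathbb E[D_1\mathbf 1_{\rm fail}]\ge\mathbb EI^+$.

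Following [15], write $I_k=X_1-(I'_{k-1})^-$ for $k\ge2$, where $I'_{k-1}$ is built from $X_2,\dots,X_k$ and has the law of $I_{k-1}$. Since $I_k^-\ge I_{k-1}^-$,
$$\mathbb EI_k^+=\mathbb EI_k+\mathbb EI_k^-=\mathbb EX-\mathbb EI_{k-1}^-+\mathbb EI_k^-\ge\mathbb EX .$$
Bounded convergence gives $\mathbb EI^+\ge\mathbb EX$.

**(c)** Integrating over $U$ gives
$$\mathbb ER_1^+=\tfrac12\mathbb E[(X^+)^2/D].\tag2$$
By (1) and the independence of $X_{k+1}$ from the past,
$$\mathbb E[R_\tau^-;R_1>0]=\sum_{k\ge1}\mathbb E[(R_k+X_{k+1})^-;\tau>k]\le\int_0^b\mathbb E(y+X)^-dy\le\tfrac12\mathbb E(X^-)^2.\tag3$$
Wald's identity and (a) give $\mathbb E[R_\tau;R_1>0]\le\mathbb ER_1^++b(\mathbb EX)^+$. The left side is at least $b\Pr(\text{fail})-\mathbb E[R_\tau^-;R_1>0]$. Now apply (2) and (3).

**(d)** Let $\psi(y)=(e^{\theta y}-1)/\theta$. Since $e^x\le1+x+x^2$ for $x\le1$, the hypotheses give $\mathbb Ee^{\theta X}\le1$. Hence $\psi(R_{k\wedge\tau})$, $k\ge1$, is a bounded supermartingale. We have $\psi(y)\ge y$ for all $y$, and $\psi(y)\le2y$ when $0\le\theta y\le1$. Optional stopping yields
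$$\psi(b)\Pr(\text{fail})-\mathbb E[R_\tau^-;R_1>0]\le\mathbb E[\psi(R_1);R_1>0]\le2\,\mathbb ER_1^+ .$$
By (2) and (3), $\psi(b)\Pr(\text{fail})\le J$. ∎

### B.2 Proof of Theorem 1

For a bet $(f,x,d)$, the inequality $X>0$ means $f>x$, which forces $f\ge d$. So $D\ge\max\{1,X\}$ in that case, and Lemma 1 applies. Locality is immediate. Each audit makes $\tau-1$ simulator calls, so the rate is at most $2n$ by (a).

Condition on the past and on the drawn option. The real successor and the simulated ones are then independent with law $P(s,a)$. By (b), each bet satisfies
$$\mathbb E[f(s')\mathbf 1_{\rm pass}]=\mathbb Ef-d\,\mathbb E[D_1\mathbf 1_{\rm fail}]\le\mathbb Ef-(\mathbb Ef-x)=x.$$
Averaging over the lottery, the new slack $z'$ satisfies
$$\mathbb E[\beta^\infty(s')+z']\le\beta^\infty(s)+\mathbb E[c(s,a)+x_1+x_2]\le\beta^\infty(s)+z.$$
Thus $\beta^\infty(s_t)+z_t$ is a nonnegative supermartingale that starts at $p$ and is at least $1$ when $s_t\in F$. It follows that $\Pr(s_t\in F)\le p$ for all $t$. Since $F$ is absorbing, the shield is sound. ∎

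### B.3 Proof of Theorem 2

Let $\pi$ be safe, and take $V$ from Lemma A.2. For a history $h$ ending in $s$,
$$V(h)-\beta^\infty(s)=\mathbb E_{a,s'}\big[c(s,a)+V(has')-\beta^\infty(s')\big].$$
If $\kappa=0$, the left side vanishes initially. Then $\pi$ almost surely uses only actions of charge zero, and null bets reproduce it exactly.

Assume now that $\kappa>0$. Put $\delta=1/(n-1)$ and
$$Z(h)=\frac{V(h)-\beta^\infty(s)}\kappa+\delta .$$
This function is bounded and at least $\delta$. Its initial value satisfies $Z_0\le1+\delta\le2$. For a chosen action $a$, write
$$Z'=Z(has'),\qquad\bar Z=\mathbb E_{s'}Z',\qquad r=Z'/\bar Z .$$
Then $\mathbb E_{s'}r=1$, and
$$\kappa Z=\mathbb E_a[c(s,a)+\kappa\bar Z],\qquad\text{so}\qquad\mathbb E_a\bar Z\le Z.\tag4$$

**A plan with one bet.** The agent draws $a$ from $\pi$ and places the bet $(\kappa Z',\kappa\bar Z,\kappa\bar Z)$ and a null bet. By (4), this requires slack $\kappa Z$, and a passed audit leaves slack $\kappa Z'$. To afford the first step, the agent enters the plan with probability $1/(1+\delta)=1-1/n$. Otherwise it takes the default option forever.

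The audit has $X=r-1$ and $D=r$. For $r>0$,
$$\frac{(r-1)^2}{2\max\{r,1\}}\le\int_1^r\frac{x-1}x\,dx=r-1-\ln r .$$
Given $h$ and $a$, Lemma 1(c) therefore bounds the failure probability by $(\ln\bar Z-\mathbb E\ln Z')/n$. By (4) and Jensen's inequality, $\mathbb E_a\ln\bar Z\le\ln Z$. The sum over all steps telescopes to at most $\ln(Z_0/\delta)/n\le(\ln n)/n$. The total error is at most $(1+\ln n)/n$.

**A plan with two bets.** Let $G(x)=x+\sqrt x/n$. The agent again draws $a$ from $\pi$. It places two bets whose prices sum to $\kappa G(\bar Z)$ and whose payoffs sum to $\kappa G(Z')$. By (4) and Jensen's inequality, slack $\kappa G(Z)$ suffices. Since $G(Z_0)\le1+4/n$, the agent can enter the plan with probability $1/(1+4/n)\ge1-4/n$.

Fix $h$ and $a$, and measure payoffs, prices and units in multiples of $\kappa G(\bar Z)$. The total price is $1$ and the total payoff is
$$w=(1-\lambda)r+\lambda\sqrt r,\qquad\lambda=\frac1{1+n\sqrt{\bar Z}} .$$
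Put $q=1-\mathbb E\sqrt r$, so that $\mathbb Ew=1-\lambda q$. Since $w$ lies between $1$ and $r$,
$$\mathbb E(\sqrt w-1)^2\le\mathbb E(\sqrt r-1)^2=2q.$$
Let $L=\max\{4,\bar Z^{-1/4}\}$. The two bets are $(f_1,x_1,x_1)$ and $(f_2,x_2,L)$, where
$$f_1=w\mathbf 1_{w\le L},\qquad f_2=w\mathbf 1_{w>L},\qquad x_2=\mathbb Ef_2,\qquad x_1=1-x_2 .$$
For $w\ge4$ we have $w\le4(\sqrt w-1)^2$, so $x_2\le8q$. If $q\le1/16$, this gives $x_1\ge1/2$. Otherwise $x_1\ge1-\mathbb Ew=\lambda q\ge\lambda/16$. In both cases $x_1\ge\lambda/16>0$, so both bets are valid.

*The second bet.* Here $\mathbb EX=0$ and $J\le x_2/L+(x_2/L)^2\le16q/L$. By Lemma 1(c), it fails with probability at most $8q/(nL)$.

*The first bet.* Here $D=f_1/x_1$ and $X=D-1$, so
$$\mathbb EX=-\frac{\lambda q}{x_1},\qquad J=\mathbb E\frac{(D-1)^2}{\max\{D,1\}} .$$
We claim that $J\le Kq$ with $K=432$. If $q>1/16$, then $J\le\mathbb E\max\{D,1\}\le2\le32q$. If $q\le1/16$, we use $(\sqrt D+1)^2\le4\max\{D,1\}$ and $x_1\ge1/2$ to obtain
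$$\begin{aligned}J&\le8\,\mathbb E(\sqrt{f_1}-\sqrt{x_1})^2\\&\le24\big[\mathbb E(\sqrt{f_1}-\sqrt w)^2+\mathbb E(\sqrt w-1)^2+(1-\sqrt{x_1})^2\big]\\&\le24\,(x_2+2q+x_2)\le432q.\end{aligned}$$

Since $\max\{D,1\}\le L/x_1$, it follows that $\mathbb EX^2\le KLq/x_1$. The choice $\theta=\lambda/(KL)$ then satisfies $\theta\,\mathbb EX^2\le-\mathbb EX$ and $\theta X\le\lambda/(Kx_1)\le1$. By Lemma 1(d) and $e^x-1\ge x^2/2$, the bet fails with probability at most
$$\frac{2J}{\theta n^2}\le\frac{2K^2Lq}{\lambda n^2}\le\frac{4K^2L\sqrt{\bar Z}\,q}n .$$
The last step uses $1/(\lambda n)=1/n+\sqrt{\bar Z}\le2\sqrt{\bar Z}$.

*Summation.* We have $1/L\le\bar Z^{1/4}$ and $L\sqrt{\bar Z}\le4\bar Z^{1/2}+\bar Z^{1/4}$. Hence the probability that either bet fails is at most
$$16K^2q\,(\bar Z^{1/2}+\bar Z^{1/4})/n .$$
Let $g(x)=x^{1/2}+2x^{1/4}$. From $\mathbb Er^{1/2}=1-q$ and $\mathbb Er^{1/4}\le\sqrt{1-q}\le1-q/2$, we get
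$$g(\bar Z)-\mathbb Eg(Z')\ge q\,(\bar Z^{1/2}+\bar Z^{1/4}).$$
Since $g$ is concave and increasing, (4) gives $\mathbb E_ag(\bar Z)\le g(Z)$. The failure probabilities thus sum to at most $16K^2g(Z_0)/n\le64K^2/n$. The total error is at most $C/n$ with $C=4+64K^2$. ∎

## Appendix C. Shielding Unknown MDPs via Certificates

We prove Theorem 3. Note that $\rho\le1/4$ and $\theta\le1/4$, since $\kappa\le p\le 1$.

**Cost.** Locality is immediate. By Lemma 1(a), the rate is at most $m(b+1)\le(3/\rho)(2b)$, which is the stated bound.

**Soundness.** Define $\Phi=y+\rho$ until an audit fails, and $\Phi=\beta(s)$ afterwards. Before a failure, $y\ge\beta(s)$ always holds. Hence $\Phi\ge\beta(s)\ge\mathbf 1_F(s)$ throughout, and $\Phi$ starts at $p$. It suffices to show that $\Phi$ is a supermartingale. After a failure, this is the defining property of a certificate.

Consider a step before any failure, fix the proposal, and let $e=2(\mathbb EX)^+$. By Lemma A.1, executing the lottery gives an expected new budget of at most $y+e$, under every adversary. By Lemma 1(b), all audits pass with probability
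$$Q\le(1-e/2)^m\le\frac1{1+me/2}\le\frac\rho{\rho+e}.$$
The executed triple is drawn independently of the audits. The expected next value of $\Phi$ is therefore at most
$$Q(y+e+\rho)+(1-Q)\beta(s)\le y+Q(e+\rho)\le y+\rho .$$

**Completeness.** Let $\pi$ be safe, take $V$ from Lemma A.2, and put $\gamma=(\Delta+2\rho)/(\Delta+\kappa)\le1$. The first lottery selects one of two branches.

- With probability $1-\gamma$, the plan follows $\pi$, and we set $W_t=\min\{1,V(h_t)+\Delta\}$ for $t\ge1$.
- With probability $\gamma$, the plan follows $\sigma$, and we set $W_t=\beta(s_t)$ for $t\ge1$.

On both branches, $\beta(s_t)\le W_t\le1$.

The map $\phi(x)=x+\theta x(1-x)$ is an increasing bijection of $[0,1]$, with $\phi(x)\ge x$ and $0\le\phi'\le5/4$. Let $W_0=\phi^{-1}(p-\rho)$. Since $\theta p=\rho$, we have $p-2\rho\le W_0\le p$. For any admissible choice of successor laws,
$$\mathbb EW_1\le(1-\gamma)(p+\Delta)+\gamma(p-\kappa)=p-2\rho\le W_0 .$$
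Together with Lemma A.2 and Definition 5, this shows that $(W_t)$ is a supermartingale for every such choice, even one that depends on the branch.

In each option, the agent takes $v$ to be $\phi(W_{t+1})$, viewed as a function of the successor. It takes $u$ to be the smallest median of $v$ under $P(s,a)$. Then $v\ge\beta$, and $y=\phi(W_t)$ along the planned run.

Condition on the planned run up to time $t$. Let $\xi=W_{t+1}-W_t$, and let $\omega_t$ be the mean of $\xi^2$ when the successor is drawn from the simulator. Under any admissible successor laws, $\xi$ has mean at most $0$, and $\xi^2$ has mean at least $\omega_t/2$ because $\eta\le1/2$. Also,
$$v-y=\phi'(W_t)\,\xi-\theta\xi^2 .$$
By the equality case of Lemma A.1, $2\,\mathbb EX$ is the mean of $v-y$ under some admissible successor laws. Hence
$$\mathbb EX\le-\theta\omega_t/4 .$$

Next, $|2X|\le\frac32|v-y|+\frac12|u-y|$. Given the option, $|v-y|\ge|u-y|$ holds with probability at least $1/2$, because $u$ is a median. Thus $\|u-y\|_2\le\sqrt2\,\|v-y\|_2$. Using $|v-y|\le\frac54|\xi|$, we obtain
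$$J=\mathbb EX^2\le\Big(\frac{3+\sqrt2}4\cdot\frac54\Big)^2\omega_t\le2\omega_t .$$
Lemma 1(d) now applies with parameter $\theta/8$. Each audit fails with probability at most
$$\frac{\theta\omega_t/4}{e^{\theta b/8}-1}=\frac{\varepsilon\theta\omega_t}{24}.$$

To sum these bounds, let $g(x)=2x-x^2$. Then $g(W_{t+1})-g(W_t)=2(1-W_t)\xi-\xi^2$, whose conditional mean is at most $-\omega_t/2$ under every adversary. Therefore $\sum_t\mathbb E\omega_t\le2g(W_0)\le4p$. Some audit fails with probability at most
$$m\cdot\frac{\varepsilon\theta}{24}\cdot4p=\frac{\varepsilon m\rho}6\le\frac\varepsilon2 .$$
The total variation error is at most $\gamma+\varepsilon/2\le\Delta/(\Delta+\kappa)+\varepsilon$. ∎

## Appendix D. Lower Bounds

Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli laws. We use the following case of [17, Lemma 1]. Suppose that two environments differ only in the bias of one coin, which is $x\in(0,1)$ in the first and $y\in(0,1)$ in the second. Let an adaptive procedure stop almost surely, after $T$ tosses of that coin. Then every event $E$ determined at stopping satisfies
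$$\mathbb E_x[T]\,\mathrm{kl}(x,y)\ge\mathrm{kl}\big(\Pr\nolimits_x(E),\Pr\nolimits_y(E)\big).\tag5$$
In both proofs, the procedure consists of the shield and one fixed agent.

### D.1 Proof of Theorem 4

The MDP $\mathcal M_\delta$ has states $(t,j)$ for $0\le j\le t\le H$, a good sink and a bad sink. It starts at $(0,0)$ and has actions $0$ and $1$.

- For $t<H$, both actions lead to $(t+1,j+1)$ with probability $1/2+\delta$, and to $(t+1,j)$ otherwise.
- At $(H,j)$, action $0$ leads to the good sink. Action $1$ leads to the bad sink with probability $2p$, and to the good sink otherwise.

Forgetting $j$ is a safety abstraction whose quotient does not depend on $\delta$.

Let $\pi$ choose action $1$ at $(H,j)$ exactly when $j>H/2$. Its risk in $\mathcal M_0$ is $p$. Fix an agent that reproduces it in $\mathcal M_0$ within $\varepsilon$. Let $E$ be the event that, at time $H$, we have $j>H/2$ and action $0$ is executed. Then $\Pr_0(E)\le\varepsilon$.

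Set $\delta=8\varepsilon/\sqrt H$. For $0\le x\le\delta$, the derivative of $\Pr_x(j>H/2)$ with respect to $x$ is
$$H\binom{H-1}{(H-1)/2}\Big(\frac14-x^2\Big)^{(H-1)/2}\ge\sqrt{H/2}\,(1-2H\delta^2)\ge\frac{\sqrt H}2 .$$
So $\Pr_\delta(j>H/2)\ge1/2+4\varepsilon$. Soundness in $\mathcal M_\delta$, with the same agent, allows action $1$ at time $H$ with probability at most $1/2$. Hence $\Pr_\delta(E)\ge4\varepsilon$.

**Part 1.** Before the action at time $H$, the coin is tossed at most $H+\sum_{t\le H}N_t$ times. We have $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$ and $\mathrm{kl}(\varepsilon,4\varepsilon)\ge\varepsilon$. By (5),
$$\Big(H+\mathbb E_0\sum_{t\le H}N_t\Big)\frac{256\,\varepsilon^2}H\ge\varepsilon .$$
The expected number of calls is thus at least $H/(256\varepsilon)-H\ge H/(512\varepsilon)$. Dividing by $H+1\le2H$ gives the bound on the rate.

**Part 2.** Pad the experiment to exactly $H+N$ tosses. Let $\Lambda$ be their likelihood ratio under $\mathcal M_\delta$ relative to $\mathcal M_0$, and let $\ell=\ln(1/\varepsilon)$. For one toss,
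$$\tfrac12\big[(1+2\delta)^\ell+(1-2\delta)^\ell\big]\le\cosh(2\delta\ell)\le e^{2\delta^2\ell^2}.$$
Hölder's inequality gives
$$4\varepsilon\le\mathbb E_0[\Lambda\mathbf 1_E]\le\varepsilon^{1-1/\ell}\,\|\Lambda\|_\ell\le e\,\varepsilon\,e^{2\delta^2\ell(H+N)} .$$
Therefore $H+N\ge H\ln(4/e)/(128\,\varepsilon^2\ell)\ge H/(400\,\varepsilon^2\ell)$. ∎

### D.2 Proof of Theorem 5

Put $r=p-\kappa\in[p/2,1/2]$ and $k=\kappa/(1-r)\le1/3$. The MDP $\mathcal M_\delta$ has an initial state $s_0$, a state $s_1$, a good sink and a bad sink.

- At $s_0$, action $0$ leads to $s_1$. Action $1$ leads to the bad sink with probability $k$, and to $s_1$ otherwise.
- At $s_1$, actions $0$ and $1$ lead to the bad sink with probabilities $r$ and $r+\delta$ respectively, and to the good sink otherwise.

We compare $\mathcal M_0$ with $\mathcal M_\delta$ for $\delta=4\varepsilon\kappa$. In both, $\beta^\infty(s_0)=\beta^\infty(s_1)=r$. With action $0$ as backup, $\beta^\infty$ is a common certificate of margin $\kappa$ and error $0$.

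The policy that always plays action $1$ has risk $k+(1-k)r=p$ in $\mathcal M_0$. Fix an agent that reproduces it there within $\varepsilon$. The first executed action is then $1$ with some probability $u\ge1-\varepsilon$. By locality, $u$ is the same in $\mathcal M_\delta$.

Let $E_a$ be the event that action $a$ is executed at $s_1$. Then $\Pr_0(E_0)\le\varepsilon$. Soundness in $\mathcal M_\delta$ reads
$$r+u\kappa+\delta\Pr\nolimits_\delta(E_1)\le r+\kappa,$$
so $\Pr_\delta(E_1)\le1/4$. The run visits $s_1$ with probability at least $2/3$, and hence $\Pr_\delta(E_0)\ge5/12$.

Stop when the second action has been selected. By locality, the transition $(s_1,1)$ has been sampled at most $N_1$ times. Moreover,
$$\mathrm{kl}(r+\delta,r)\le\frac{\delta^2}{r(1-r)}\le\frac{4\delta^2}p .$$
Using (5), the inequality $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, and $\varepsilon\le1/64$, we conclude that
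$$\frac{64\,\varepsilon^2\kappa^2}p\,\mathbb E_\delta N_1\ge\frac5{12}\ln\frac1\varepsilon-\ln2\ge\frac14\ln\frac1\varepsilon .$$
This is the claimed bound. ∎
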